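# When are rotting bandits harder than stochastic ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rotting bandit, each pull may lower the mean reward of the pulled arm. For $K$ arms, horizon $T$ and drops of at most $L$, Seznec et al. (2019) proved a regret bound of $O(\sigma\sqrt{KT\log T}+KL)$ under sub-Gaussian noise of known scale $\sigma$. We strengthen this theorem in two ways. First, in any reward model where $h$ samples with decreasing means locate those means to within $\varepsilon(h)$, for a rate $\varepsilon$ such as $h^{-\beta}$ with $\beta<1$, an anytime policy has regret $O(T\varepsilon(T/K)+KL)$. This gives the optimal regret under heavy tails, and it shows that rotting costs only an absolute constant factor in every dominated convex model. Second, a single policy with no tuning parameter has regret $O(\mathbb E|\xi|\sqrt{KT}+KL)$ for every law of i.i.d. additive noise $\xi$. Finally, rotting bandits can be much harder than stochastic ones. For one fixed bounded noise law, the stationary regret is at most $4KL$, while the rotting regret is nearly $\sqrt{KT}$ at infinitely many horizons.

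## 1 Introduction

Stochastic bandits model repeated choices among arms with fixed reward distributions. Rested rotting bandits let an arm lose value through use. Heidari et al. (2016) solved the noiseless problem, and Levine et al. (2017) obtained regret $\widetilde O(K^{1/3}T^{2/3})$ with noise. Seznec et al. (2019) reduced this to $\widetilde O(\sqrt{KT})$ with the FEWA algorithm and concluded that rotting adds no difficulty. RAW-UCB (Seznec et al., 2020) improves their constants and has the best published guarantee that we know of. These results all need sub-Gaussian noise of known scale. For stationary arms, that hypothesis has been relaxed to moment bounds (Bubeck et al., 2013; Wei and Srivastava, 2021), and the price of not knowing those bounds has been determined (Genalti and Metelli, 2026). Rotting arms raise a further difficulty: a very low reward may be an outlier or a real drop, and checking it $r$ times can cost $r^2L$.

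In this paper we ask how the regret of rotting bandits depends on the noise. Our first policy, MEW-UCB, reduces the problem to estimation on a single arm, with no logarithmic loss (Theorem 1). Our second, QEW-UCB, needs no information about the noise, provided that it is i.i.d. with a law common to all arms (Theorem 2). Both are anytime and keep the additive term $O(KL)$. We then compare the rotting and stationary minimax regrets within a given model. They agree up to constants for convex models, and for log-concave noise with a polynomial regret rate (Theorem 3). For general noise they can be very far apart (Theorem 4).

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge K$ rounds. At round $t$ the learner pulls arm $i(t)$. Let $N_{i,t}$ count the pulls of arm $i$ before round $t$, and let $N_i=N_{i,T+1}$. The pulls of each arm are numbered from $0$.

A *model* $\mathcal P$ is a set of integrable laws on $\mathbb R$, and $\mu(P)$ is the mean of $P$. Given the past, the reward at round $t$ has a law in $\mathcal P$ with mean $\mu_{i(t)}(N_{i(t),t})$. This law may depend on the history, but the functions $\mu_i$ are fixed in advance.

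**Assumption 1.** For all $i,j,n$, we have $0\le\mu_i(n)-\mu_i(n+1)\le L$ and $|\mu_i(0)-\mu_j(0)|\le L$.

We write $\mu_{\max}=\max_i\mu_i(0)$. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

**The learning problem.** An *item* is a pair $(i,s)$, with value $\mu_i(s)$. The learner collects the items with $s<N_i$. The greedy oracle collects items in decreasing order of value and is optimal at every horizon (Heidari et al., 2016). The regret $R_T$ is the oracle's total value minus the learner's. Items collected only by the learner are *overpulls* and form the set $\mathrm{OP}$. Items collected only by the oracle are *underpulls*. The two sets have the same size.

**Known regret bounds.** Without noise, the minimax regret is of order $KL$ (Heidari et al., 2016). With noise, the reference result is the following.

**Proposition 1** (Seznec et al., 2019, 2020). *If the noise is $\sigma$-sub-Gaussian and $\sigma$ is known, FEWA and RAW-UCB satisfy $\mathbb E R_T\le C(\sigma\sqrt{KT\log T}+KL)$.*

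**Estimation on one arm.** A *block* is a sequence $X_1,\dots,X_h$, adapted to some filtration, whose conditional laws belong to $\mathcal P$ and have deterministic means $x_1\ge\dots\ge x_h$. Its *range* is $[x_h,x_1]$. For $\beta\in(0,1)$, a *$\beta$-rate* is a non-increasing function $\varepsilon:[1,\infty)\to(0,\infty)$ such that $h^\beta\varepsilon(h)$ is non-decreasing. We replace sub-Gaussianity with the following condition.

**Assumption 2.** There are a $\beta$-rate $\varepsilon$ and estimators $f_h$ such that, for every $h$ and every block of length $h$,
$$\mathbb E\,\operatorname{dist}\big(f_h(X_1,\dots,X_h),[x_h,x_1]\big)\le\varepsilon(h).$$

We call the left side the *error* of $f_h$. If the conditional variances are at most $\sigma^2$, the sample mean has error at most $\sigma/\sqrt h$.

## 3 MEW-UCB and QEW-UCB: Medians and quantiles on expanding windows

Both policies use windows of doubling size, as in the efficient version of FEWA, and take the least upper confidence bound over these windows, as in RAW-UCB. Confidence levels are set relative to $t/K$, an idea from MOSS and its anytime version (Audibert and Bubeck, 2009; Degenne and Perchet, 2016).

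Let $m_t$ be the least $m\in\{1,2,4,\dots\}$ with $Km\ge t$. *Epoch $m$* consists of the rounds with $m_t=m$. All data are kept from one epoch to the next. Within epoch $m$, the letter $h$ ranges over $\{1,2,4,\dots,m\}$, and we write
$$x=2m/h,\qquad q(n)=\max\{1,\lceil n/m\rceil\}.$$
A statistic equals $+\infty$ if there are too few rewards to compute it. Ties are broken by a fixed rule.

**Algorithm 1: MEW-UCB** (inputs $f_h,\varepsilon,\beta$). In epoch $m$, set
$$r(h,q)=\Big\lceil\frac{6}{1-\beta}\cdot\frac{\log(xq)}{\log x}\Big\rceil,\qquad c_h=4\varepsilon(h)\,x^{(1-\beta)/2}.$$
At each round $t$:

1. For each arm $i$ and each $h$, let $n=h\lfloor N_{i,t}/h\rfloor$ and $r=r(h,q(n))$.
2. Split the first $n$ rewards of arm $i$ into blocks of length $h$. Let $U_i(h,n)$ be $c_h$ plus the median of $f_h$ over the last $2r-1$ blocks.
3. Pull an arm that maximizes $I_{i,t}=\min_hU_i(h,n)$.

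Taking a median over blocks is a classical device, used for bandits by Bubeck et al. (2013). Here the enlarged bonus on short blocks lets a bounded number of them confirm a large drop. That number grows only for arms with more than their share $m$ of the pulls.

The second policy uses empirical quantiles, whose confidence bounds do not depend on the noise law (see Szörényi et al., 2015). A fixed quantile may fall in a gap of that law and be hard to estimate, so we draw the level at random.

Quantile bounds need logarithmically many samples, which is too slow after a large drop. We therefore add a short window with a learned bonus. Split the rewards of each arm into consecutive *groups* of six. The *rise* of a group is the minimum of its last three rewards minus the maximum of its first three. Only noise can make a rise positive.

**Algorithm 2: QEW-UCB** (no inputs). Draw $u$ uniformly from $[3/8,5/8]$, once. In epoch $m$, set
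$$\ell(h,q)=\lceil512\log(xq)\rceil,\qquad\delta_h=\frac1{16\sqrt h},\qquad r'(q)=1+\Big\lceil\frac{42\log(2mq)}{\log(2m)}\Big\rceil.$$
At each round $t$:

1. Let $b_t$ be twice the positive part of the $K$-th largest rise among the completed groups of all arms. Set $b_t=0$ if there are fewer than $K$ such groups.
2. For each $i$ and $h$, let $n=h\lfloor N_{i,t}/h\rfloor$. Let $U_i(h,n)$ be the empirical $(u+\delta_h)$-quantile of the last $h\,\ell(h,q(n))$ among the first $n$ rewards of arm $i$.
3. Let $S_{i,t}$ be $b_t$ plus the median of the last $2r'(q(N_{i,t}))-1$ rewards of arm $i$.
4. Pull an arm that maximizes $I_{i,t}=\min\{S_{i,t},\min_hU_i(h,n)\}$.

## 4 Regret analysis

We state the two upper bounds first. Section 4.1 outlines their proofs, and Section 4.2 compares rotting and stationary bandits model by model.

**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge K$, MEW-UCB satisfies*
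$$\mathbb E R_T\le\frac{C}{(1-\beta)^3}\big(T\,\varepsilon(T/K)+KL\big).$$

**Corollary 1.** *Let $p\in(1,2]$ and $\sigma>0$. Suppose that the centered rewards have conditional $p$-th absolute moments at most $\sigma^p$. With sample means as estimators, MEW-UCB satisfies*
$$\mathbb E R_T\le C\big(\sigma K^{1-1/p}T^{1/p}+KL\big).$$
*This is minimax optimal up to an absolute constant whenever $L\ge\sigma(K/T)^{1-1/p}$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that pull $s$ of arm $i$ returns $\mu_i(s)+\xi_i(s)$, where all the $\xi_i(s)$ are i.i.d. with mean zero. For every law of $\xi$ and every $T\ge K$, QEW-UCB satisfies*
$$\mathbb E R_T\le C\big(\mathbb E|\xi|\,\sqrt{KT}+KL\big).$$

**Comparison to Seznec et al. (2019, 2020).** The case $p=2$ of Corollary 1 covers every instance of Proposition 1. It needs only a variance bound and has no factor $\sqrt{\log T}$. Theorem 1 also covers infinite variance, and it gives regret polynomially below $\sqrt T$ when the noise allows faster estimation. Theorem 2 assumes a common i.i.d. noise law, but it needs neither a known scale nor any moment beyond the mean.

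**Comparison to deterministic rotting bandits.** In both theorems the decay contributes $O(KL)$, the order of the noiseless minimax regret. Neither policy knows $L$. Telling outliers from drops therefore costs only a constant factor in this term.

**Comparison to stochastic bandits.** The leading term in Corollary 1 is the stationary heavy-tailed rate (Bubeck et al., 2013; Wei and Srivastava, 2021). Theorem 2 does not contradict the corresponding lower bound, which uses different noise laws for different arms.

### 4.1 Sketch of the proof

We use two deterministic lemmas. They refine the matching of overpulls with underpulls in Seznec et al. (2019). The confidence bounds are allowed to fail, and the regret is charged for the size of each failure.

For an arm pulled by round $T$, let $t_i\le T$ be the round of its last pull. Let $\mathcal A_m$ be the set of arms with $t_i$ in epoch $m$. For $i\in\mathcal A_m$, put $q_i=\lceil N_i/m\rceil$. Then
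$$\sum_{i\in\mathcal A_m}N_i\le Km,\qquad\sum_{i\in\mathcal A_m}q_i\le2K.\tag{1}$$
Let $n_j^m$ be the number of pulls of arm $j$ in the oracle's first $2Km$ rounds.

**Lemma 1.** *Suppose that $J_t\in(-\infty,\infty]$ and $Z_j^m\ge0$ satisfy $\mu_j(N_{j,t})\le J_t+Z_j^{m_t}$ for all $j$ and all $t\le T$. Put $\theta_i=\min\{\mu_{\max},J_{t_i}\}$. Then*
$$R_T\le\sum_{m\le m_T}\sum_jn_j^mZ_j^m+\sum_{(i,s)\in\mathrm{OP}}\big(\theta_i-\mu_i(s)\big).$$

The weights $n_j^m$ are deterministic, so the first sum needs no union bound over arms. The second sum charges each arm in one epoch only, which avoids paying $KL$ in every epoch. The next lemma bounds that sum using all window lengths together.

**Lemma 2.** *Fix an arm $i$, an integer $N\ge1$ and $\theta\le\mu_{\max}$. Let $w_0,\dots,w_d$ be positive integers, let $w_{d+1}=\infty$, and let $a_0,\dots,a_d\ge0$. Suppose that $\theta\le\mu_i(N-1-w_k)+a_k$ whenever $w_k<N$. Then*
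$$\sum_{s<N}(\theta-\mu_i(s))^+\le w_0^2L+\sum_{k=0}^d\min\{w_{k+1},N\}\,a_k.$$

For MEW-UCB, $J_t$ is the largest index and $\mathbb EZ_j^m\le4\varepsilon(m)$ (Appendix C). For QEW-UCB, averaging over $u$ shows that quantiles are estimated at rate $\mathbb E|\xi|/\sqrt h$. We must also pay for the rounds in which $b_t$ is too small. In such rounds, an arm either decays quickly or soon produces a large rise (Appendix D).

### 4.2 Model-dependent guarantees

Fix $\mathcal P,K,T$ and $L$. Let $\mathfrak R^{\rm rot}$ be the minimax expected regret under Assumption 1. Let $\mathfrak R^{\rm stat}\le\mathfrak R^{\rm rot}$ be the same quantity for independent arms with i.i.d. rewards.

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Following Donoho and Liu (1991), define the modulus
$$\omega(h)=\sup\Big\{|\mu(P)-\mu(Q)|:\ P,Q\in\mathcal P,\ H^2(P,Q)\le\frac1{100h}\Big\}.$$
We assume $0<\omega(1)<\infty$. A standard argument, given in Appendix B, shows that
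$$\mathfrak R^{\rm stat}\ge T\omega(T/K)/30\qquad\text{if }L\ge\omega(T/K).\tag{2}$$

**Theorem 3.**

*(a) Let $\mathcal P$ be convex. Suppose that it is dominated, or that it is weakly compact and uniformly integrable. Then $\mathfrak R^{\rm rot}\le CT\omega(T/K)$. In particular, for $L\ge\omega(T/K)$,*
$$\mathfrak R^{\rm stat}\le\mathfrak R^{\rm rot}\le C\,\mathfrak R^{\rm stat}.$$

*(b) Let $\mathcal P$ consist of the translates of a log-concave density. For every $\beta$-rate $\varepsilon\ge\omega$,*
$$\mathfrak R^{\rm rot}\le C(1-\beta)^{-3}\big(T\varepsilon(T/K)+KL\big).$$
*For every such density, we also have $\mathfrak R^{\rm rot}\le C\log^3(3T/K)\,\big(T\omega(T/K)+KL\big)$.*

In (b), suppose that $\omega(h)\asymp h^{-\beta}$ with $\beta<1$ and that $L\ge\omega(T/K)$. Then both minimax regrets have order $K^\beta T^{1-\beta}+KL$. For example, a small shift $\Delta$ of the semicircle density has $H^2\asymp\Delta^{3/2}$, so both have order $K^{2/3}T^{1/3}+KL$.

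Convexity plays a related role in Foster et al. (2022), where it links adversarial and stochastic problems for regret against a fixed action. For rotting bandits, some condition on the model is necessary.

**Theorem 4.** *Let $g$ be any positive function with $g(m)\to\infty$. There is a mean-zero law $\nu$ on $[-1,1]$ such that, for i.i.d. additive noise with known law $\nu$:*

*(a) One policy has expected regret at most $4KL$ on every stationary instance, at every horizon.*

*(b) There are infinitely many $m$ such that, for every $K\ge2$ and $T=Km$, every policy has expected regret at least $\sqrt{KT}/g(m)$ on some rotting instance with all means in $[0,\sqrt{K/T}]$.*

By Theorem 2, no noise law on $[-1,1]$ can force regret of order larger than $\sqrt{KT}$ on such instances. The separation is thus close to the largest possible.

## 5 Conclusion

The regret of rotting bandits is controlled by how well one can locate a decreasing sequence of means. In convex models this is as easy as estimating a fixed mean, and rotting costs a constant factor. For irregular noise, a tiny decay can erase the information that makes the stationary problem easy. Even then, a policy with no knowledge of the noise attains $O(\mathbb E|\xi|\sqrt{KT}+KL)$.

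Our constants are large, and we make no claim about empirical performance or gap-dependent regret. A polylogarithmic gap remains for log-concave laws with $\omega(h)\asymp1/h$, such as the uniform law.

## A Proof of the core guarantees

**Proof of Lemma 1.** Match each overpull with a distinct underpull. Fix an epoch $m$ with $\mathcal A_m\ne\emptyset$. By (1), its arms have $k\le Km$ overpulls in total. Let $\theta=\min_{i\in\mathcal A_m}\theta_i$, and let $t$ be the round of the last pull of an arm attaining this minimum.

The $k$ matched underpulls are uncollected at round $t$. Since $t\le Km$, at least $k$ of the oracle's first $2Km$ items are also uncollected. We can therefore choose $k$ most valuable uncollected items from among those $2Km$.

At most $n_j^m$ of the chosen items belong to arm $j$, and each has value at most $\mu_j(N_{j,t})\le\theta+Z_j^m$. So the matched underpulls have total value at most $k\theta+\sum_jn_j^mZ_j^m$. Subtract the values of the overpulls, use $\theta\le\theta_i$, and sum over $m$. ∎

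**Proof of Lemma 2.** Call $N-1-s$ the age of $s$. Assign $s$ to the largest $k\ge1$ such that $w_k$ is at most its age, or to $k=0$ if there is none. At most $\min\{w_{k+1},N\}$ indices are assigned to $k$. By monotonicity, those with age at least $w_k$ contribute at most $a_k$ each.

There remain at most $w_0$ indices, all assigned to $0$. If $w_0<N$, each contributes at most $a_0+w_0L$ by the bound on the decay. Otherwise, each contributes at most $(s+1)L\le w_0L$, since $\theta\le\mu_{\max}\le\mu_i(0)+L$. ∎

## B Proofs of auxiliary results

**Lemma 3.** *Apply an estimator with error at most $a$ to $2r-1$ consecutive sub-blocks of a block. Let $D$ be the distance from the median of the estimates to the range of the whole block. For $z>0$,*
$$\mathbb P(D>z)\le\binom{2r-1}{r}(a/z)^r\le(4a/z)^r.$$

*Proof.* If $D>z$, at least $r$ estimates miss their own ranges by more than $z$. A sub-block remains a block after conditioning on any earlier event. By Markov's inequality, each miss therefore has conditional probability at most $a/z$. Take a union bound over sets of $r$ sub-blocks. ∎

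**Lemma 4.** *Consider a low arm with all means at most $y$ and a high arm with all means at least $y+\Delta$. Their mean sequences may be drawn at random before the game. Suppose that the laws of their first $n=\lfloor3T/(2K)\rfloor$ rewards are within $1/5$ in total variation. Then every policy has expected regret at least $\Delta T/30$ on some instance with one high arm and $K-1$ low arms.*

*Proof.* Run the policy on $K$ independent low arms. Some arm $i$ has $\mathbb EN_i\le T/K$, so $\mathbb P(N_i\le n)\ge1/3$. This event depends on arm $i$ only through its first $n$ rewards. If arm $i$ is replaced with an independent high arm, the event still has probability at least $2/15$. On it, the regret is at least $(T-n)\Delta\ge T\Delta/4$. Some realization of the mean sequences has expected regret at least the average. ∎

We will use the standard inequality
$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{2nH^2(P,Q)}.\tag{3}$$
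If $H^2(P,Q)\le K/(100T)$, the right side is at most $\sqrt{0.03}<1/5$. Lemma 4 then gives (2).

A translation-invariant model also has $\mathfrak R^{\rm stat}\ge L(K-1)/2$. Indeed, take identical arms and shift a uniformly chosen one up by $L$. On average, at least $(K-1)/2$ of the $T$ rounds pass before it is first pulled.

## C Minimax regret analysis of MEW-UCB

**Proof of Theorem 1.** For the analysis, continue after round $T$ by pulling the arms in turn. Every arm then has an infinite reward sequence. Its consecutive segments are blocks for the filtration taken at its pull times.

*Step 1: errors.* Fix an epoch $m$. Let $n$ be a positive multiple of $h$, and write $q=q(n)$ and $r=r(h,q)$. Let $D$ be the distance from the median in $U_i(h,n)$ to the range of its window. Put $E_i(h,n)=(D-c_h)^+$, and set $E_i(h,n)=0$ whenever the statistic is infinite. If the window starts at pull $s$, then
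$$\mu_i(n-1)-E_i(h,n)\le U_i(h,n)\le\mu_i(s)+2c_h+E_i(h,n).\tag{4}$$

Since $\varepsilon$ is a $\beta$-rate, $c_h\le4\varepsilon(m)x^{(1+\beta)/2}$. Hence
$$\sum_hhc_h\le8m\varepsilon(m)\sum_{x=2,4,\dots}x^{-(1-\beta)/2}\le\frac{Cm\varepsilon(m)}{1-\beta}.\tag{5}$$
The choice of $r$ gives $(4\varepsilon(h)/c_h)^r\le(xq)^{-3}$. By Lemma 3,
$$\mathbb EE_i(h,n)\le\int_{c_h}^\infty\Big(\frac{4\varepsilon(h)}z\Big)^rdz\le c_h(xq)^{-3}\le4\varepsilon(m)x^{-2}q^{-3}.$$
Define $Z_i^m=\sum_{h,n}q(n)E_i(h,n)$. Each pair $(h,q)$ corresponds to $x/2$ values of $n$, so
$$\mathbb EZ_i^m\le2\varepsilon(m)\sum_{x=2,4,\dots}x^{-1}\sum_{q\ge1}q^{-2}\le4\varepsilon(m).\tag{6}$$
By the left inequality in (4), Lemma 1 applies with $J_t=I_{i(t),t}$.

*Step 2: overpulls.* Fix $i\in\mathcal A_m$. Its last pull used the statistics at $n_h=h\lfloor(N_i-1)/h\rfloor\ge N_i-h$. For $h=2^k$, set
$$w_k=2h\,r(h,q_i),\qquad a_k=2c_h+E_i(h,n_h).$$
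If $w_k<N_i$, then $n_h\ge w_k$. The statistic is then finite, and its window starts at pull $N_i-w_k$ or later. By the right inequality in (4), Lemma 2 applies to $\theta_i$.

We have $N_i\le n_h+h\le2m\,q(n_h)$, so the terms $E_i(h,n_h)$ contribute at most $2mZ_i^m$ in total. Moreover,
$$\min\{w_{k+1},N_i\}\le\frac{Chq_i}{1-\beta},\qquad w_0^2\le\frac C{(1-\beta)^2}\Big(1+\frac{q_i}{\log^2(2m)}\Big).$$
With (5), this gives
$$\sum_{s<N_i}(\theta_i-\mu_i(s))^+\le2mZ_i^m+\frac C{(1-\beta)^2}\Big(q_im\varepsilon(m)+L+\frac{Lq_i}{\log^2(2m)}\Big).$$

*Step 3: summation.* Each arm lies in at most one $\mathcal A_m$, and $m$ runs over powers of two. So (1) gives
$$\sum_m\sum_{i\in\mathcal A_m}\Big(1+\frac{q_i}{\log^2(2m)}\Big)\le CK.\tag{7}$$
Combine Lemma 1 with (1), (6), (7) and $\sum_jn_j^m=2Km$ to obtain
$$\mathbb ER_T\le\frac{CK}{(1-\beta)^2}\Big(L+\sum_{m\le m_T}m\varepsilon(m)\Big).$$
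Finally, $m\varepsilon(m)\le(m/m_T)^{1-\beta}m_T\varepsilon(m_T)$ and $T/K\le m_T<2T/K$. Summing the geometric series completes the proof. ∎

**Proof of Corollary 1.** Martingale differences satisfy $\mathbb E|\sum_s\xi_s|^p\le2\sum_s\mathbb E|\xi_s|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). The sample mean therefore has error at most $2\sigma h^{1/p-1}$, which is a $\frac12$-rate. Theorem 1 gives the upper bound.

For the lower bound, let $\eta=K/(100T)$. Let the low arm always return $0$. Let the high arm return $\frac\sigma2\eta^{-1/p}$ with probability $\eta$, and $0$ otherwise. Both satisfy the moment condition. They have $H^2\le\eta$, and their gap is $\frac\sigma2\eta^{1-1/p}\le L$. Apply (3) and Lemma 4, together with the bound $L(K-1)/2$ from Appendix B. ∎

## D Minimax regret analysis of QEW-UCB

**Proof of Theorem 2.** Let $\sigma=\mathbb E|\xi|$, and let $\Psi$ be the quantile function of $\xi$. Write $\xi_i(s)=\Psi(V_i(s))$ with independent uniform variables $V_i(s)$, independent of $u$. Markov's inequality gives $|\Psi(v)|\le\sigma/\min\{v,1-v\}$. Thus, for $-\frac18\le a\le a'\le\frac3{16}$,
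$$\mathbb E[\Psi(u+a')-\Psi(u+a)]=4\int_a^{a'}\big[\Psi(\tfrac58+v)-\Psi(\tfrac38+v)\big]dv\le40\sigma(a'-a).\tag{8}$$
In Steps 1 to 3 we fix an epoch $m$.

*Step 1: quantile windows.* Consider the window of $U_i(h,n)$. Write $q=q(n)$, $w=h\,\ell(h,q)$ and $\delta=\delta_h$. Let $\hat\xi$ be the empirical $(u+\delta)$-quantile of its noise values. In this appendix, define
$$c_h=\Psi(u+2\delta)-\Psi(u),\qquad E_i(h,n)=\operatorname{dist}\big(\hat\xi,[\Psi(u),\Psi(u+2\delta)]\big).$$
As before, the errors of infinite statistics are zero. Quantiles are monotone and commute with translations, so (4) holds with $U_i(h,n)-\Psi(u)$ in place of $U_i(h,n)$. By (8), $\mathbb Ec_h\le5\sigma/\sqrt h$.

Let $D$ be the Kolmogorov distance between the uniform law and the empirical law of the $V_i(s)$ in the window. Then $\hat\xi=\Psi(\hat v)$ with $|\hat v-u-\delta|\le D$. Also $\mathbb P(D>z)\le2e^{-2wz^2}$ (Massart, 1990). There are three cases.

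- If $D\le\delta$, then $E_i(h,n)=0$.
- If $\delta<D\le1/8$, then (8) bounds the conditional mean of $E_i(h,n)$ given $D$ by $80\sigma(D-\delta)$. Since $2w\delta^2\ge4\log(xq)\ge1$, integrating the tail gives $\mathbb E(D-\delta)^+\le\delta(xq)^{-4}$.
- If $D>1/8$, use $E_i(h,n)\le4\sigma+\frac4w\sum_s|\xi_i(s)|$, where the sum runs over the window. Replacing one $V_i(s)$ with an independent copy changes $D$ by at most $1/w\le1/40$. Hence $\mathbb E[|\xi_i(s)|\mathbf 1\{D>1/8\}]\le\sigma\,\mathbb P(D>1/10)$. This case contributes at most $16\sigma e^{-w/50}\le16\sigma2^{-6h}(xq)^{-4}$.

Together, these bounds give
$$\mathbb EE_i(h,n)\le C\sigma h^{-1/2}(xq)^{-4}\le C\sigma m^{-1/2}x^{-2}q^{-3}.$$

*Step 2: the short window.* Put
$$p=\tfrac14(2m)^{-1/14},\qquad W=[\Psi(p),\Psi(1-p)],\qquad B_m=\Psi(1-p)-\Psi(p)\le2\sigma/p.$$
For an arm with $n$ pulls, let $E_i'(n)$ be the distance from $W$ to the median noise in its short window. A noise value lies strictly above $W$ with probability at most $p$, and likewise strictly below. So, with $r'=r'(q(n))$,
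$$\mathbb P(E_i'(n)>z)\le4(4p)^{r'-1}\,\mathbb P(\operatorname{dist}(\xi,W)>z).$$
As $\Psi(1/2)\in W$, we have $\mathbb E\operatorname{dist}(\xi,W)\le3\sigma$. Therefore $\mathbb EE_i'(n)\le12\sigma(2m\,q(n))^{-3}$. Define
$$Z_i^m=\sum_{h,n}q(n)E_i(h,n)+\sum_{n\ge1}q(n)E_i'(n).$$
Summing as in (6) gives $\mathbb EZ_i^m\le C\sigma/\sqrt m$.

If $N_{i,t}=n$ and the short window starts at pull $s$, then $\Psi(u)\in W$ implies
$$\mu_i(n)-E_i'(n)+b_t-B_m\le S_{i,t}-\Psi(u)\le\mu_i(s)+E_i'(n)+b_t+B_m.\tag{9}$$

*Step 3: the size of the bonus.* List the groups in the order in which they start. The identity of the next group is determined by $u$ and the uniform variables of the groups already started. So the vectors of uniform variables of the listed groups are i.i.d.

The rise of a group is at most the rise of its noise values. The latter exceeds $z>0$ only if the last three values all exceed $z/2$, or the first three are all below $-z/2$. This has probability at most $16(\sigma/z)^3$.

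The bonus $b_t$ is non-decreasing. Let $\bar b_m$ be its value at round $\min\{Km,T\}$. At most $Km$ groups have started by then, so Markov's inequality gives $\mathbb P(\bar b_m>2z)\le16m(\sigma/z)^3$. Hence $\mathbb E\bar b_m\le C\sigma m^{1/3}$.

*Step 4: applying the core lemmas.* By Step 1 and (9), Lemma 1 applies with
$$J_t=I_{i(t),t}-\Psi(u)+B_{m_t}\mathbf 1\{b_t<B_{m_t}\}.$$
Put $\theta_i'=\min\{\mu_{\max},I_{i,t_i}-\Psi(u)\}$. We obtain $R_T\le Y_1+Y_2$, where
$$Y_1=\sum_{m\le m_T}\Big(\sum_jn_j^mZ_j^m+\sum_{i\in\mathcal A_m}\sum_{s<N_i}(\theta_i'-\mu_i(s))^+\Big),$$
$$Y_2=\sum_{m\le m_T}B_m\,\#\{(i,s)\in\mathrm{OP}:i\in\mathcal A_m,\ b_{t_i}<B_m\}.$$

For $i\in\mathcal A_m$, apply Lemma 2 to $\theta_i'$. Take $w_0=2r'(q_i)$ and $a_0=\bar b_m+B_m+E_i'(N_i-1)$. For $h=2^{k-1}$, take $w_k=h(\ell(h,q_i)+1)$ and $a_k=2c_h+E_i(h,n_h)$, with $n_h$ as in Appendix C. The hypothesis of the lemma is checked as in that appendix. The resulting bound is
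$$CL\Big(1+\frac{q_i}{\log^2(2m)}\Big)+Cq_i\Big((\bar b_m+B_m)\log(2m)+\sum_hhc_h\log x\Big)+2mZ_i^m.$$
The second bracket is the same for all arms and has expectation at most $C\sigma\sqrt m$. Sum over arms using (1) and (7), and then take expectations. This gives $\mathbb EY_1\le C(\sigma\sqrt{KT}+KL)$.

*Step 5: rounds with a small bonus.* Let $\lambda$ be the value of the oracle's $T$-th item. Underpulls have value at least $\lambda$, and overpulls have value at most $\lambda$. So $R_T\ge\sum_{\mathrm{OP}}(\lambda-\mu_i(s))$, with nonnegative terms. The overpulls counted in $Y_2$ that have $\mu_i(s)\le\lambda-2B_m$ therefore contribute at most $R_T/2$ in total.

Fix $m$ with $B_m>0$. The remaining overpulls have values in $(\lambda-2B_m,\lambda]$ and occur in rounds with $b_t<B_m$. Call a group *flat* if its mean drops by at most $B_m/2$. For each arm, the pulls with values in this interval are consecutive. They contain at most three whole groups that are not flat, and they meet at most two groups partially. So there are at most $6F_m+30K$ remaining overpulls, where $F_m$ counts the flat groups started in rounds with $b_t<B_m$.

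Call a flat group *successful* if its first three uniform variables are at most $p$ and its last three are at least $1-p$. Such a group has rise at least $B_m/2$. In order of starting, flat groups succeed independently with probability $p^6$, by the argument of Step 3.

While $b_t<B_m$, fewer than $K$ successful groups are complete, and at most $K$ groups are in progress. So $F_m$ is at most the number of trials needed for $2K$ successes, and $\mathbb EF_m\le2K/p^6$. It follows that
$$\mathbb E[B_m(6F_m+30K)]\le C\sigma K/p^7\le C\sigma K\sqrt m.$$
Summing over $m$ gives $\mathbb EY_2\le\frac12\mathbb ER_T+C\sigma\sqrt{KT}$. Since $R_T$ is bounded, we can combine this with Step 4 and rearrange. ∎

## E Model-dependent regret analysis

We verify Assumption 2 for the models of Theorem 3. The tests follow the construction of Le Cam and Birgé (see Birgé, 2013). Building estimators from tests follows Donoho and Liu (1991). Here both steps must allow the mean to change within the sample.

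**Lemma 5.** *Let $\mathcal P$ be as in Theorem 3, let $h\ge1$, and let $y'-y>\omega(h)$. For blocks of length $n$, there is a test between "all means are at most $y$" and "all means are at least $y'$" with both error probabilities at most $e^{-n/(200h)}$.*

*Proof.* Put $\kappa=1/(200h)$. Let $Q$ and $P$ range over the laws in $\mathcal P$ with $\mu(Q)\le y$ and $\mu(P)\ge y'$. If either set is empty, the claim is trivial. Define
$$\Gamma(\psi;Q,P)=\int e^\psi dQ+\int e^{-\psi}dP.$$
For a fixed pair, take $\psi=\frac12\log(dP/dQ)$ clipped to $[-M,M]$, where $e^{-M}=\kappa/2$. Then
$$\Gamma\le2(1-H^2(P,Q))+2e^{-M}\le2-3\kappa.$$
We claim that a single bounded $\psi$ gives $\Gamma\le2-2\kappa$ for all pairs.

For convex $\mathcal P$, the function $\Gamma$ is convex in $\psi$ and affine in $(Q,P)$. Fan's theorem (1953) allows the infimum and supremum of a convex-concave function to be exchanged if the minimizing variable ranges over a compact set on which the function is lower semicontinuous. It also applies if the maximizing variable ranges over a compact set with upper semicontinuity.

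- If a probability measure dominates $\mathcal P$, use $\{|\psi|\le M\}$, which is weakly compact in its $L^2$ space. On this set $\Gamma$ is convex and norm-continuous, hence weakly lower semicontinuous.
- If $\mathcal P$ is weakly compact and uniformly integrable, the mean is continuous, so the set of pairs is compact. Let $\psi$ range over bounded continuous functions. These approximate the clipped function above in $L^1(P+Q)$, within the same bounds.

For log-concave translates, take the clipped function for the pair with means $y$ and $y'$. It has a non-decreasing version. So $\Gamma$ is maximized at that pair, which proves the claim.

Add a constant to $\psi$ so that $\sup_Q\int e^\psi dQ$ and $\sup_P\int e^{-\psi}dP$ both equal their geometric mean. This is at most $1-\kappa$. Answer "high" when $\sum_s\psi(X_s)\ge0$, and "low" otherwise. Successive conditioning and Markov's inequality bound each error probability by $(1-\kappa)^n$. ∎

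**Lemma 6.** *Let $\mathcal P$ be as in Theorem 3, and let $\varepsilon\ge\omega$ be a $\beta$-rate. Then Assumption 2 holds with rate $C\varepsilon$.*

*Proof.* We first find a one-sample estimator with error at most $100\omega(1)$.

In a convex model, $H^2(Q,0.99Q+0.01P)\le0.01$. Any two means thus differ by at most $100\omega(1)$, and a constant estimator suffices.

A log-concave density with standard deviation $v$ is unimodal and bounded by $1/v$ (Lovász and Vempala, 2007, Lemma 5.5). A shift by $v/100$ therefore has $H^2\le\mathrm{TV}\le0.01$. So the estimator $X_1$ has error at most $v\le100\omega(1)$.

Let $S=3\cdot200^2$, and fix an integer $A$ with $e^{-A/800}\le1/(4S^2)$. We show by induction that, for $h=1,4,16,\dots$, some estimator on $Ah$ samples has error at most $100\varepsilon(h)$. The case $h=1$ is done.

Take a block of length $4Ah$ with range $[x_-,x_+]$. Put $\Delta=2\varepsilon(4h)$, so that $\Delta>\omega(4h)$ and $100\varepsilon(h)\le200\Delta$. Apply the previous estimator to each of the first three quarters. Let $\hat y$ be the median of the three estimates, and let $D=\operatorname{dist}(\hat y,[x_-,x_+])$. By Lemma 3,
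$$\mathbb E(D-S\Delta)^+\le\int_{S\Delta}^\infty3(200\Delta/z)^2dz=\Delta.$$

Set $y_l=\hat y+l\Delta$ for $|l|\le S$. On the last quarter, run the test of Lemma 5 for each pair $(y_l,y_{l+1})$. Output the first $y_l$ whose test answers "low", or $y_S$ if there is none. Call a test wrong if one of its hypotheses holds and it selects the other. Given the first three quarters, some test is wrong with probability at most $1/(2S)$.

Suppose that no test is wrong and the output is $y_l$. If $l<S$, then $x_-<y_l+\Delta$. If $l>-S$, then $x_+>y_l-\Delta$. At the ends of the grid, both $x_--y_S$ and $y_{-S}-x_+$ are at most $(D-S\Delta)^+$. So the output is within $\Delta+(D-S\Delta)^+$ of the range.

In every case, the output is within $2S\Delta+(D-S\Delta)^+$ of the range. Its error is therefore at most $3\Delta\le100\varepsilon(4h)$, which completes the induction.

For a block of length $n\ge A$, use its first $Ah$ samples, where $h$ is the largest power of four with $Ah\le n$. Then $\varepsilon(h)\le4A\varepsilon(n)$. For $n<A$, use the one-sample estimator and $\varepsilon(1)\le A\varepsilon(n)$. ∎

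**Proof of Theorem 3.** The first bound in (b) follows from Lemma 6 and Theorem 1. For the other claims, define
$$\varepsilon_\beta(n)=\sup_{1\le h\le n}(h/n)^\beta\omega(h).$$
Since $\omega$ is non-increasing, this is a $\beta$-rate, and it dominates $\omega$.

For (a), take $P,Q\in\mathcal P$ and $a\in[0,1]$. Let $P'=\frac{1+a}2P+\frac{1-a}2Q$, and define $Q'$ by exchanging the weights. Their gap in means is $a$ times the original gap. Also,
$$H^2(P',Q')\le\frac{a^2}2\int\frac{(dP-dQ)^2}{dP+dQ}\le2a^2H^2(P,Q).$$
Taking $a=\sqrt{h/(2n)}$ shows that $\varepsilon_{1/2}\le\sqrt2\,\omega$. Every instance satisfies Assumption 1 with $L=100\omega(1)\le100\sqrt{2T/K}\,\omega(T/K)$. For this $L$, the term $KL$ is at most $CT\omega(T/K)$. Lemma 6, Theorem 1 and (2) now give (a).

For the last claim in (b), recall that marginals of log-concave functions are log-concave (Prékopa, 1973). So the affinity $\rho(\Delta)=1-H^2$ between translates at distance $\Delta$ is log-concave, and $\rho(a\Delta)\ge\rho(\Delta)^a$ for $a\in[0,1]$. Taking $a=h/(2n)$ gives $\omega(h)\le2(n/h)\omega(n)$ for $h\le n$.

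Now let $n=T/K$ and $\beta=1-1/\log(3n)$. Then $\varepsilon_\beta(n)\le2n^{1-\beta}\omega(n)\le6\omega(n)$, and the first bound in (b) completes the proof. ∎

## F A noise law for which rotting is harder

**Proof of Theorem 4.** We build the noise from slightly bent lattices at widely separated scales. The bending lets two samples reveal a fixed mean exactly. A small random decay hides the bending.

*Construction.* For a positive multiple $M$ of $30$, let $G$ take integer values with $\mathbb P(G=j)\propto(M-|j|)^2$ for $|j|\le M$. The normalizing sum is $(2M^3+M)/3$. Hence
$$\max_j\mathbb P(G=j)\le\frac3{2M},\qquad H^2(G,G+1)\le\frac3{2M^2}.\tag{10}$$

Start with $\rho_1=1/8$. Given $\rho_k$, choose a multiple $M_k$ of $30$ with $M_k\ge3\cdot2^k$, so large that $m_k=(M_k/30)^2$ satisfies $g(m_k)\ge1800/\rho_k$. Put
$$d_k=\rho_k/M_k,\qquad\eta_k=d_k/(4m_k).$$
Choose $a_k>0$ such that $a_k/d_k$ is irrational and $a_kM_k^2\le\eta_k/(40m_k)$. Let
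$$\zeta_k=d_kG_k+a_kG_k^2,$$
where the $G_k$ are independent with parameters $M_k$. Then $|\zeta_k|\le2\rho_k$.

Let $s_k$ be the least distance between distinct possible values of $\zeta_k-\zeta_k'$, where primes denote independent copies. Set $\rho_{k+1}=\min\{\rho_k/2,s_k/20\}$. Finally, let $\nu$ be the law of $\sum_k\zeta_k$ minus its mean. Since $|\sum_k\zeta_k|\le1/2$, this law is supported on $[-1,1]$.

*(a) Stationary arms.* The difference of two rewards from one arm is $\sum_k(\zeta_k-\zeta_k')$. The terms after level $k$ sum to at most $8\rho_{k+1}<s_k/2$ in absolute value. We can therefore recover each $\zeta_k-\zeta_k'$ in turn.

By irrationality, $\zeta_k-\zeta_k'$ determines both $G_k-G_k'$ and $G_k^2-G_k'^2$. It thus reveals whether $G_k=G_k'$, and it determines $G_k$ when they differ. By (10), they differ at every level with probability at least $1-\sum_k3/(2M_k)\ge1/2$. In that case the noise, and hence the mean, is known exactly.

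Pull each arm in pairs until this happens, and then always pull the best arm. Each arm needs at most four exploratory pulls in expectation, so the expected regret is at most $4KL$.

*(b) Rotting arms.* Fix $k$, drop that subscript, and let $T=Km$. Draw independent uniform variables $V_s$ on $[0,1]$ before the game. Give the low arm the means
$$\mu(s)=\frac d2-\eta(s+V_s)\quad\text{for }s<2m,\qquad\mu(s)=0\quad\text{for }s\ge2m.$$
They are non-increasing and lie in $[0,d/2]$. The high arm has the same construction shifted up by $d$. So $\Delta=d/2$, and all means lie in $[0,3d/2]\subset[0,m^{-1/2}]$.

Let $n=\lfloor3m/2\rfloor$. After averaging over the $V_s$, the first $n$ rewards of either arm are independent. Each contains an independent uniform term of width $\eta$. Deleting its term $aG^2$ therefore changes its law by at most $aM^2/\eta\le1/(40m)$ in total variation.

After this deletion, the high arm is obtained from the low arm by replacing $G$ with $G+1$. The remaining terms are independent of $G$, so adding them cannot increase total variation. By (3) and (10), the two original reward sequences are at distance at most
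$$\frac{2n}{40m}+\sqrt{\frac{3n}{M^2}}\le0.075+\sqrt{0.005}<\frac15.$$
Lemma 4 gives an instance with fixed means on which the expected regret is at least
$$\frac{Td}{60}=\frac{\rho}{1800}\sqrt{KT}\ge\frac{\sqrt{KT}}{g(m)}.$$
This holds for every $k$, and $m_k\to\infty$. ∎
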